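\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\A}{\mathbb{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\dd}{\mathsf{D}}

\begin{document}

\title{\textbf{Relaxed Drift Control of a G-SDE with Delay in the Control: Weak Existence and the Sharp Order 1/4 of Strict Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite horizon control problem for a stochastic differential delay equation driven by G-Brownian motion (G-SDDE), with one delay in the state and in the control. The data are bounded, Lipschitz in the state, uniformly continuous in time and continuous in the control, and the $dB$ and $d\langle B\rangle$ terms are uncontrolled. First, we prove that strict controls have the same value as relaxed controls compatible with the delay, and that this value is attained in a weak formulation. If the data are $1/2$-H\"older in time, strict controls with $N$ steps per delay period reach the value within $C(\log N/N)^{1/4}$. Next, for every nontrivial volatility uncertainty and every horizon of at least eight delay periods, we construct a seven-dimensional system whose error is at least $cN^{-1/4}(\log N)^{-8}$. The exponent $1/4$ comes from the interaction of the delay with the uncertainty: without control delay, or without uncertainty, the error is $O(N^{-1/2})$.
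\end{abstract}

\section{Introduction}\label{sec:1}

A control problem without convexity may have no solution, and the usual remedy is to allow measure-valued controls. For diffusions this was carried out by Fleming and Nisio \cite{FN} and by El Karoui et al.\ \cite{EKNJ}. For deterministic systems with a delayed control, Rosenblueth and Vinter \cite{RV} and Rosenblueth \cite{Ros} studied the constraints that must link the relaxed control at different times. Li et al.\ \cite{LLZX} considered entropy-regularized relaxed controls for It\^o systems with input delay.

The speed of approximation by piecewise constant controls was estimated by Krylov \cite{Kry}, whose order $1/6$ was raised to $1/4$ by Jakobsen et al.\ \cite{JPR}. Fischer and Nappo \cite{FiN} treated delay in the state, and Bokanowski et al.\ \cite{BCLR} obtained the order $1/4$ for path-dependent McKean--Vlasov problems. The error made by sampling a relaxed policy on a grid is analysed in \cite{CL,JOZ}. These works give upper bounds under a single probability measure.

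In Peng's theory of G-expectation \cite{Peng}, the volatility is only known to lie in a set $\Sigma$. Jiang \cite{Jiang} proved convergence rates for discrete schemes in this setting, without delay. Relaxed controls under G-expectation were considered by Redjil and Choutri \cite{RC}, and for neutral equations by Elgroud et al.\ \cite{EBRK}. The closest work to ours is that of Kebiri and Elgroud \cite{KE}, who consider the G-SDDE
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX(t)&=b(t,X(t),X(t-\tau),u(t),u(t-\tau))\,dt\\
&\quad+\gamma(t,X(t),X(t-\tau),u(t),u(t-\tau))\,d\langle B\rangle_t\\
&\quad+\sigma(t,X(t),X(t-\tau))\,dB_t,\qquad t\in[0,T],\\
X(t)&=\eta(t),\qquad t\in[-\tau,0],
\end{aligned}\right.
\end{equation}
with the cost
\begin{equation}\label{cost}
J(u)=\hE\Big[\int_0^T\mathcal L(t,X(t),X(t-\tau),u(t),u(t-\tau))\,dt+\Psi(X(T))\Big].
\end{equation}
Their main theorem asserts, for bounded Lipschitz data, that strict and relaxed controls have the same infimum and that the relaxed infimum is attained. It gives no rate.

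That statement needs three corrections, as we show by examples. Relaxed controls must be compatible with the delay. A control in the $d\langle B\rangle$ term can create a gap. Finally, an optimal relaxed control need not exist in the filtration of $B$.

In this paper we prove the corrected theorem in a quantitative form with an optimal exponent. Let $V$ be the relaxed value, and $V_N$ the value over strict controls that are constant on the grid of mesh $\tau/N$. Suppose that the data are bounded, Lipschitz in the state, $1/2$-H\"older in time and continuous in the control, and that $\gamma$ is uncontrolled. Theorem \ref{main} shows that $V$ is attained in a weak formulation and that
\[
0\le V_N-V\le C(\log N/N)^{1/4},
\]
where $C$ does not depend on the compact action set or on the modulus of continuity in the control. The theorem also covers any modulus of continuity in time, and it bounds the gap when $\gamma$ is controlled. Theorem \ref{sharp} gives, whenever $\Sigma$ is not a singleton and $T\ge8\tau$, one system in dimension seven with
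\[
V_N-V\ge cN^{-1/4}(\log N)^{-8}\qquad\text{for all }N\ge2 .
\]
The error is $O(N^{-1/2})$ if $\Sigma$ is a singleton or if the control is not delayed. Thus our exponent has a different origin from the one in \cite{JPR}, where the diffusion is controlled. An action is visible for a time $\tau$ before its delayed effect occurs, and the worst-case volatility can use this time to exploit the rounding errors of the controller. We have not found this effect in the literature. Our example is only continuous in the control. We do not determine the best exponent for data that are smooth in the control, nor the exact power of the logarithm.

The upper bound combines the control with a guide of Krasovskii and Subbotin \cite{KS} with the description length argument of adaptive data analysis \cite{Dwork}. The lower bound uses the Hadamard matrix argument of discrepancy theory (see \cite{Spencer}) and equality testing by codes from communication complexity (see \cite{KN}).

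Section \ref{sec:2} fixes the setting. Section \ref{sec:3} defines relaxed controls and contains the three examples. Section \ref{sec:4} proves the approximation and existence theorem. Section \ref{sec:5} constructs the system with the slowest rate.

\section{Preliminaries and statement of the problem}\label{sec:2}

Let $\Omega=\{\omega\in C([0,T];\R^m):\omega(0)=0\}$, with canonical process $B$ and canonical filtration $(\mathcal F_t)$. Let $\mathbb S^m$ be the space of symmetric $m\times m$ matrices, and $\Sigma\subset\mathbb S^m$ a nonempty compact convex set of nonnegative matrices. A \emph{$\Sigma$-martingale} is a continuous martingale, null at zero, with $d\langle B\rangle_t=a_t\,dt$ and $a_t\in\Sigma$. We call $a$ its volatility. Let $\mathcal P$ be the set of all laws of $\Sigma$-martingales, and put
\[
\hE[\,\cdot\,]=\sup_{\PP\in\mathcal P}E^{\PP}[\,\cdot\,].
\]
This is the G-expectation for $G(S)=\frac12\max_{a\in\Sigma}\mathrm{tr}(aS)$; see \cite{DHP,DNS}. We use a pathwise version of $\langle B\rangle$ \cite{Kar}, and write
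\[
\BB=(B,\langle B\rangle),\qquad\text{with values in }\mathbb Y=\R^m\times\mathbb S^m .
\]
As in \cite{KE,STZ}, the universal filtration $\mathbb F^{\mathcal P}$ consists of the $\sigma$-fields $\widehat{\mathcal F}^{\mathcal P}_t=\bigcap_{\PP\in\mathcal P}(\mathcal F^{\PP}_t\vee\mathcal N_{\mathcal P})$. Here $\mathcal F_t^{\PP}$ is the $\PP$-completion of $\mathcal F_{t+}$, and $\mathcal N_{\mathcal P}$ is the family of sets that are null under every $\PP\in\mathcal P$. The following properties follow directly from the definitions.

\begin{description}
\item[$(P_1)$] If $\PP\in\mathcal P$, $s<t$, $D\in\mathcal F_s$ and $\PP(D)>0$, then the law of $\BB_t-\BB_s$ under $\PP(\cdot\mid D)$ is the law of $\BB_{t-s}$ under some element of $\mathcal P$.
\item[$(P_2)$] Let $\PP,\PP_1,\PP_2,\dots\in\mathcal P$, and let $(D_j)$ be an $\mathcal F_s$-measurable partition. The law that follows $\PP$ up to time $s$, and on $D_j$ continues with increments of law $\PP_j$, belongs to $\mathcal P$.
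\item[$(P_3)$] Let $t<s$ and $\PP\in\mathcal P$. Every $\widehat{\mathcal F}^{\mathcal P}_t$-measurable variable has an $\mathcal F_s$-measurable version which is valid under all elements of $\mathcal P$ that agree with $\PP$ on $\mathcal F_s$.
\end{description}

Let $\A$ be a compact metric space and fix $u_\circ\in\A$. A \emph{strict control} is an $\A$-valued $\mathbb F^{\mathcal P}$-progressive process, extended by $u(t)=u_\circ$ for $t<0$. These controls form the set $\mathcal U$. With $h=\tau/N$, let $\mathcal U_N$ be the set of strict controls that are constant on each interval $[ih,(i+1)h)$, and put
\[
V_N=\inf_{u\in\mathcal U_N}J(u).
\]
We write $\xi=(\xi_1,\xi_2)\in\A^2$ for the pair formed by the current and the delayed action, and $\xi_\circ=(u_\circ,u_\circ)$. The state takes values in $\R^n$, the initial path $\eta$ is deterministic, and $\gamma(t,x,y,\xi)$ is a linear map from $\mathbb S^m$ to $\R^n$. We assume:

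\begin{description}
\item[$(A_1)$] $b,\gamma,\sigma$ are bounded by $K$ and $K$-Lipschitz in $(x,y)$.
\item[$(A_2)$] $\mathcal L,\Psi$ are bounded by $K$ and $K$-Lipschitz in the state variables.
\item[$(A_3)$] $b,\gamma,\mathcal L$ are continuous in $\xi$. The functions $\eta,b,\gamma,\sigma,\mathcal L$ have a concave modulus of continuity $\varrho$ in time, uniformly in the other variables.
\end{description}

Under each $\PP\in\mathcal P$, equation \eqref{sys} is a classical delay equation with a unique solution, and $J(u)$ is the supremum over $\PP$ of the expected costs. The influence of the control on the uncertain part of the $d\langle B\rangle$ term is measured by
\[
\kappa=\sup\big|\big(\gamma(t,x,y,\xi)-\gamma(t,x,y,\xi')\big)(a-a')\big|,
\]
where the supremum is over all $t,x,y,\xi,\xi'$ and all $a,a'\in\Sigma$. In particular $\kappa=0$ if $\gamma$ is uncontrolled.

\section{Relaxed controls for the G-SDDE}\label{sec:3}

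For $\nu\in\mathrm{Prob}(\A^2)$, denote its marginals by $\nu^{(1)},\nu^{(2)}$, and write $\nu(f)=\int f\,d\nu$. Let $\mathcal V$ be the set of measures $\mu_t(d\xi)\,dt$ on $[0,T]\times\A^2$, with $\mu_t\in\mathrm{Prob}(\A^2)$, such that
\begin{equation}\label{compat}
\mu_t^{(2)}=\mu^{(1)}_{t-\tau}\quad\text{for a.e. }t\in[0,T],\qquad\text{where }\mu_t:=\delta_{\xi_\circ}\text{ for }t<0 .
\end{equation}
This is the compatibility condition of the deterministic theory \cite{RV,Ros}. It is preserved by weak convergence, so $\mathcal V$ is a compact metrizable space.

\begin{definition}
An adapted relaxed control is an $\mathbb F^{\mathcal P}$-progressive process $\mu$ with values in $\mathrm{Prob}(\A^2)$ and paths in $\mathcal V$. Its state and its cost $J(\mu)$ are given by \eqref{sys} and \eqref{cost}, with $b,\gamma,\mathcal L$ integrated against $\mu_t(d\xi)$. These controls form the set $\mathcal R$.
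\end{definition}

A strict control is identified with $\mu_t=\delta_{(u(t),u(t-\tau))}$.

The weak formulation follows the idea of \cite{EKNJ}, with sublinear laws in place of laws, as in Peng's compactness method \cite{PengT}. Let $\overline\Omega=C([0,T];\mathbb Y)\times\mathcal V$, with coordinates $(\BB,\mu)$, and let $\overline{\mathcal F}_s$ be generated by their restrictions to $[0,s]$. Differentiation from the left gives a progressive version of $\mu_t$. Let $\overline{\mathcal P}$ be the set of laws on $\overline\Omega$ under which the first component $B$ of $\BB$ is a $\Sigma$-martingale for $(\overline{\mathcal F}_s)$ and the second component is its quadratic variation.

The set $\overline{\mathcal P}$ is weakly compact. It is tight by Kolmogorov's criterion. It is closed because it is described by the martingale property of $B$ and $BB^*-\langle B\rangle$, which passes to the limit by the uniform moment bounds, and by the closed conditions $\BB_0=0$ and $\langle B\rangle_t-\langle B\rangle_s\in(t-s)\Sigma$. For $\QQ\in\overline{\mathcal P}$, let $J^{\QQ}$ be the expected cost of $\mu$ under $\QQ$.

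\begin{definition}
A weak relaxed control is a nonempty set $\mathcal Q\subset\overline{\mathcal P}$ for which $\mathcal E=\sup_{\QQ\in\mathcal Q}E^{\QQ}$ has the following property. Let $s<t$, and let $\varphi:\overline\Omega\times\mathbb Y\to\R$ be bounded, continuous, and $\overline{\mathcal F}_s$-measurable in its first argument. Then
\begin{equation}\label{indep}
\mathcal E\big[\varphi(\cdot,\BB_t-\BB_s)\big]\ge\mathcal E[\widehat\varphi\,],\qquad\text{where }\widehat\varphi(\bar\omega)=\hE\big[\varphi(\bar\omega,\BB_{t-s})\big].
\end{equation}
Its cost is $J(\mathcal Q)=\sup_{\QQ\in\mathcal Q}J^{\QQ}$. These controls form the set $\mathcal R^w$, and $V=\inf_{\mathcal R^w}J$.
\end{definition}

The function $\widehat\varphi$ is bounded and continuous, because the laws of $\BB_{t-s}$ are tight. The reverse of \eqref{indep} always holds, by conditioning. So \eqref{indep} says that the increments of the G-Brownian motion are independent, in Peng's sense, of the past of the noise and of the control.

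\begin{lemma}\label{embed}
For $\mu\in\mathcal R$, the laws of $(\BB,\mu)$ under the measures $\PP\in\mathcal P$ form a weak relaxed control with cost $J(\mu)$. Consequently
\begin{equation}\label{chain}
V\le\inf_{\mu\in\mathcal R}J(\mu)\le\inf_{u\in\mathcal U}J(u)\le V_N .
\end{equation}
\end{lemma}

\begin{proof}
Only \eqref{indep} needs a proof. Fix $s,t,\varphi$, a measure $\PP\in\mathcal P$ and $\epsilon>0$. The set of laws of $\BB_{t-s}$ is weakly separable. Hence there are $\PP_j\in\mathcal P$ with $\widehat\varphi(\bar\omega)=\sup_jE^{\PP_j}[\varphi(\bar\omega,\BB_{t-s})]$ for all $\bar\omega$. The restriction of $(\BB,\mu)$ to $[0,s]$ is determined by countably many variables, each measurable at a time before $s$. We take their versions from $(P_3)$. Let $D_j\in\mathcal F_s$ be the event that $j$ is the first index to realize the supremum within $\epsilon$ at $\bar\omega=(\BB,\mu)$. The measure $\PP'$ given by $(P_2)$ satisfies $E^{\PP'}[\varphi(\cdot,\BB_t-\BB_s)]\ge E^{\PP}[\widehat\varphi\,]-\epsilon$.
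\end{proof}

The following examples satisfy $(A_1)$--$(A_3)$ and explain why our statement differs from that of \cite{KE}. Here and in Section \ref{sec:5} we use the Lipschitz functions
\[
\phi_j(t)=(1-\cos2\pi t)\mathbf 1_{[j,j+1]}(t),\qquad\int\phi_j\,dt=1 .
\]
Data that are not specified are zero.

\begin{example}[Compatibility is needed]\rm
Let $\tau=1$, $T=2$, $\A=\{0,1\}$ and $\mathcal L=\phi_0(t)\xi_1+\phi_1(t)(1-\xi_2)$. Every strict control costs $1$. The measure $\mu_t=\delta_{(0,1)}$, which violates \eqref{compat}, costs $0$.
\end{example}

\begin{example}[A gap of order $\kappa$]\label{exgap}\rm
Let $m=n=1$, $\Sigma=[1,3]$, $\tau=1$, $T=2$, $\A=\{-1,1\}$ and $0<\epsilon\le1$. Take
\[
dX(t)=\epsilon\phi_1(t)u(t)\big(d\langle B\rangle_t-2\,dt\big),\qquad\mathcal L=\epsilon\phi_1(t)|\xi_1-\xi_2|,
\]
and $\Psi(x)=(-1)\vee x\wedge1$. Then $\kappa=8\epsilon$. The average of the Dirac measures of the two constant controls belongs to $\mathcal R$ and costs $0$. Against $u\in\mathcal U$, use the volatility $1$ on $[0,1]$ and $2+u(t-1)$ on $[1,2]$, which is possible by $(P_3)$. Since $\xi_1\xi_2+|\xi_1-\xi_2|=1$ on $\A^2$, the resulting cost is $\epsilon$. Hence $\inf_{\mathcal U}J-\inf_{\mathcal R}J\ge\kappa/8$.
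\end{example}

\begin{example}[No minimizer in $\mathcal R$]\label{exts}\rm
This is a variant of Tsirelson's construction \cite{Ts}. It uses no delay, so it also concerns the existence statement of \cite{RC}. Let $m=1$, $1\in\Sigma$, $T=1$ and $\A=\{\xi_1\in\mathbb C:|\xi_1|\le3\}$. The state is $(B,Z)\in\R\times\mathbb C$, with $dZ=u\,dt$. Let $\Pi$ be the projection of $\mathbb C$ onto the unit disc, and
\[
\mathcal L=1\wedge\Big(\big||Z|-t^2\big|+\big|t^2\xi_1-(2t+i\Pi(B))\Pi(Z)\big|\Big).
\]
The trajectory $Z(t)=t^2\exp\big(i\int_{\epsilon\wedge t}^t\Pi(B_s)s^{-2}ds\big)$ comes from a strict control with cost at most $\epsilon$. So the infimum is $0$.

Suppose that $\mu\in\mathcal R$ has cost $0$, and work under the Wiener measure. Then $|Z(t)|=t^2$ and $t^2\dot Z=(2t+i\Pi(B))Z$. Since $\Pi(B_s)=B_s$ near $s=0$, the process
\[
\zeta_t=t^{-2}Z(t)\exp\Big(iB_t/t+i\int_0^t(B_s-\Pi(B_s))s^{-2}ds\Big)
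\]
is well defined. It is adapted to the augmented Brownian filtration, and $|\zeta_t|=1$. Integration by parts gives $\zeta_1=\zeta_t\exp(i\int_t^1s^{-1}dB_s)$. For real $f\in L^2(0,1)$ we obtain
\[
\big|E\big[\zeta_1e^{i\int_0^1f\,dB}\big]\big|\le\exp\Big(-\frac12\int_t^1\big(s^{-1}+f(s)\big)^2ds\Big)\longrightarrow0\qquad(t\downarrow0).
\]
The exponentials $e^{i\int f\,dB}$ are total in $L^2(\mathcal F_1)$. Thus $\zeta_1=0$, a contradiction.
\end{example}

\section{Rate of approximation and existence of an optimal relaxed control}\label{sec:4}

Throughout this section $(A_1)$--$(A_3)$ hold, and $C$ denotes constants that depend only on $K,T,\tau,n,m$ and $\max_{a\in\Sigma}|a|$.

We begin with two reductions. Fix $\bar a\in\Sigma$, and put $\gamma_\circ=\gamma(\cdot,\xi_\circ)$ and $b_\circ=b+(\gamma-\gamma_\circ)\bar a$. For $a\in\Sigma$,
\[
|(b+\gamma a)-(b_\circ+\gamma_\circ a)|=|(\gamma-\gamma_\circ)(a-\bar a)|\le\kappa .
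\]
By Gronwall's lemma, replacing $(b,\gamma)$ by $(b_\circ,\gamma_\circ)$ changes the cost of every control, strict or weak, by at most $C\kappa$. Next, we add the accumulated running cost to the state, and add this coordinate, truncated to $[-KT,KT]$, to $\Psi$. So \emph{in the lemmas of this section we assume that $\gamma$ is uncontrolled and $\mathcal L=0$}. For $z=(z',z'')\in\mathbb Y$ we write $\Gamma z=\sigma z'+\gamma z''$.

We use a second, coarser grid. Fix an integer $1\le M\le N$ and set
\[
t_k=h\lfloor kN/M\rfloor\quad(k\in\mathbb Z),\qquad w=2\tau/M,\qquad\varepsilon_M=M^{-1/2}+\varrho(1/M).
\]
Then $t_{k+M}=t_k+\tau$ and $0<t_{k+1}-t_k\le w$. Let $p\le CM$ be the least integer with $t_p\ge T$. Put $s_k=t_k\wedge T$, and for $0\le k<p$ put $I_k=[s_k,s_{k+1})$ and $\Delta_k=\BB_{s_{k+1}}-\BB_{s_k}$. Given $\nu_k\in\mathrm{Prob}(\A^2)$ and $z_k\in\mathbb Y$, consider the scheme
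\begin{equation}\label{euler}
x_k=\eta(t_k)\quad(-M\le k\le0),\qquad x_{k+1}=x_k+|I_k|\,\nu_k(b_k)+\Gamma_kz_k ,
\end{equation}
where $b_k=b(t_k,x_k,x_{k-M},\cdot)$ and $\Gamma_k=\Gamma(t_k,x_k,x_{k-M})$. The discrete form of \eqref{compat} is
\begin{equation}\label{dcompat}
\nu_k^{(2)}=\nu_{k-M}^{(1)},\qquad\text{where }\nu_j:=\delta_{\xi_\circ}\text{ for }j<0 .
\end{equation}

\begin{lemma}[Stability]\label{stab}
On a filtered probability space, let $B$ be a $\Sigma$-martingale, $\mu$ a progressive $\mathrm{Prob}(\A^2)$-valued process, and $X$ the corresponding state. In \eqref{euler}, let $\nu_k$ be measurable at time $s_k$ and $z_k$ at time $s_{k+1}$. Put
\[
D_k=\sum_{0\le j<k}\int_{I_j}(\nu_j-\mu_t)(b_j)\,dt .
\]
Then
\[
\|X(T)-x_p\|_2\le C\Big(\varepsilon_M+\max_{k\le p}\|D_k\|_2+\sum_{k<p}\|z_k-\Delta_k\|_2\Big).
\]
\end{lemma}

\begin{proof}
The difference $X(s_k)-x_k$ equals
\begin{multline*}
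\sum_{j<k}\int_{I_j}\mu_t\big(b(t,X(t),X(t-\tau),\cdot)-b_j\big)\,dt\\
+\sum_{j<k}\int_{I_j}\big(\Gamma(t,X(t),X(t-\tau))-\Gamma_j\big)\,d\BB_t-D_k+\sum_{j<k}\Gamma_j(\Delta_j-z_j).
\end{multline*}
Let $e_k=\max_{j\le k}\|X(s_j)-x_j\|_2$. The coefficients are bounded, so $\|X(t)-X(s)\|_2\le C\varepsilon_M$ for $|t-s|\le w$. Also $t_j-\tau=t_{j-M}$. Hence both integrands on $I_j$ have $L^2$ norm at most $C(\varepsilon_M+e_j)$. If $R$ denotes the bracket in the statement, the It\^o isometry gives $e_k^2\le CR^2+Cw\sum_{0\le j<k}e_j^2$. The discrete Gronwall lemma concludes the proof.
\end{proof}

On $\overline\Omega$, define the lagged averages
\[
\bar\nu_k=\frac1{t_{k+1}-t_k}\int_{t_k}^{t_{k+1}}\mu_{t-w}\,dt,\qquad0\le k<p .
\]
They are continuous functions on $\overline\Omega$, and $\bar\nu_k$ is $\overline{\mathcal F}_{s_k}$-measurable. They satisfy \eqref{dcompat}, by \eqref{compat} and the periodicity of the grid. Let $\bar x$ solve \eqref{euler} with $\nu=\bar\nu$ and $z=\Delta$. Then $\bar x_k$ is continuous on $\overline\Omega$ and $\overline{\mathcal F}_{s_k}$-measurable.

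\begin{lemma}\label{lag}
For every $\QQ\in\overline{\mathcal P}$ we have $|J^{\QQ}-E^{\QQ}[\Psi(\bar x_p)]|\le C\varepsilon_M$. In particular, $\QQ\mapsto J^{\QQ}$ is continuous on $\overline{\mathcal P}$.
\end{lemma}

\begin{proof}
Put $\mathsf b_t=b_j$ for $t\in I_j$. Allowing for the last interval and for the boundary terms of a change of variable,
\[
D_k=\int_0^{s_k}(\mu_{t-w}-\mu_t)(\mathsf b_t)\,dt+O(w)=\int_0^{(s_k-w)^+}\mu_t(\mathsf b_{t+w}-\mathsf b_t)\,dt+O(w).
\]
By \eqref{euler}, $\|\bar x_i-\bar x_j\|_2\le C\varepsilon_M$ whenever $|t_i-t_j|\le2w$. Hence $\sup_\xi|\mathsf b_{t+w}-\mathsf b_t|$ has $L^2$ norm at most $C\varepsilon_M$, and so has $D_k$. Lemma \ref{stab} gives the estimate. Letting $M=N\to\infty$, we see that $J^{\QQ}$ is a uniform limit of continuous functions of $\QQ$.
\end{proof}

We now solve the discrete relaxed problem by backward induction. For $x=(x_{-M},\dots,x_k)$ and $\nu=(\nu_0,\dots,\nu_{k-1})$, set $v_p(x,\nu)=\Psi(x_p)$ and
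\begin{equation}\label{dp}
v_k(x,\nu)=\min_{\nu_k}\hE\Big[v_{k+1}\Big(\big(x,\;x_k+|I_k|\nu_k(b_k)+\Gamma_k\BB_{|I_k|}\big),(\nu,\nu_k)\Big)\Big],
\end{equation}
where $\nu_k$ is subject to \eqref{dcompat}. We write $v_0$ for the value at the initial data of \eqref{euler}.

\begin{lemma}\label{value}
The functions $v_k$ are bounded and continuous, the minimum in \eqref{dp} is attained, and $v_k$ is $C$-Lipschitz in $x_k$. Moreover, $v_0\le V+C\varepsilon_M$.
\end{lemma}

\begin{proof}
Suppose that $v_{k+1}$ is bounded and continuous. By tightness, so is the expression minimized in \eqref{dp}. The set $\{\nu_k:\nu_k^{(2)}=\lambda\}$ is nonempty and compact. It depends continuously on $\lambda$, because gluing $\nu_k$ to an optimal coupling of $\lambda$ and $\lambda'$ gives a measure with second marginal $\lambda'$ at Wasserstein distance at most $W_1(\lambda,\lambda')$ from $\nu_k$. So the minimum is attained and $v_k$ is continuous.

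Take two histories with difference $\delta$, and perform one step with the same $\nu_k$ and the same $z_k=\BB_{|I_k|}$. Since $B$ is centred, there is $C_0\le C$ such that, for every $\PP\in\mathcal P$,
\[
E^{\PP}|\delta_{k+1}|^2\le|\delta_k|^2+C_0w\big(|\delta_k|^2+|\delta_{k-M}|^2\big).
\]
Put $|\delta|_{(k)}^2=|\delta_k|^2+C_0w\sum_{j=k-M}^{k-1}|\delta_j|^2$. Then $E^{\PP}|\delta|^2_{(k+1)}\le(1+2C_0w)|\delta|^2_{(k)}$. By backward induction, $v_k$ is Lipschitz for $|\cdot|_{(k)}$ with constant $C(1+2C_0w)^{(p-k)/2}\le C$.

Finally, let $\mathcal Q\in\mathcal R^w$, and evaluate each $v_k$ along $(\bar x,\bar\nu)$. Inequality \eqref{indep}, with $s=s_k$ and $t=s_{k+1}$, and \eqref{dp} give $\mathcal E[v_{k+1}]\ge\mathcal E[v_k]$. With Lemma \ref{lag} we obtain $v_0\le\mathcal E[\Psi(\bar x_p)]\le J(\mathcal Q)+C\varepsilon_M$.
\end{proof}

It remains to replace the measures $\nu_k$ by actions. If the actions are sampled at random, the volatility may depend on the sample. We limit this dependence by letting the controller retain only $O(M\log 2M)$ bits of the noise.

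\begin{lemma}[Quantitative chattering]\label{chat}
We have
\[
V_N\le v_0+C\varepsilon_M+C\sqrt{M\log(2M)/N}.
\]
If $M=N$, and either $\Sigma$ is a singleton or $b$ does not depend on $\xi_2$, then $V_N\le v_0+C\varepsilon_N$.
\end{lemma}

\begin{proof}
\emph{Step 1: the guide.} For $z\in\mathbb Y$, let $[z]$ be a nearest point of a fixed cubic lattice of mesh $M^{-2}$ if $|z|\le M^2$, and let $[z]=0$ otherwise. The range $\mathcal Z$ of this map has at most $(2M)^C$ points. The fourth moments of $\BB$ are bounded, so
\begin{equation}\label{quant}
\hE\big[\,|[\BB_t]-\BB_t|^2\big]\le CM^{-4},\qquad t\le T .
\end{equation}
For each word $z\in\mathcal Z^p$, run \eqref{euler}, taking for $\nu_k$ a minimizer in \eqref{dp}. We obtain deterministic sequences $x^z,\nu^z$, and we choose the minimizers so that $x_k^z$ and $\nu_k^z$ depend only on $z_0,\dots,z_{k-1}$.

Let $\mathbf z=([\Delta_k])_{k<p}$ and $\PP\in\mathcal P$, and evaluate $v_k$ along $(x^{\mathbf z},\nu^{\mathbf z})$. Condition on the value of $(\mathbf z_0,\dots,\mathbf z_{k-1})$. Property $(P_1)$, the bound \eqref{quant} and the Lipschitz bound of Lemma \ref{value} give $E^{\PP}[v_{k+1}]\le E^{\PP}[v_k]+CM^{-2}$. Therefore
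\begin{equation}\label{guide}
E^{\PP}[\Psi(x_p^{\mathbf z})]\le v_0+C/M,\qquad\sum_{k<p}\|\mathbf z_k-\Delta_k\|_2\le C/M .
\end{equation}

\emph{Step 2: sampling.} Let $U_0,U_1,\dots$ be independent uniform variables on an auxiliary space. By disintegration, there is a Borel map $\Phi_k^z:\A\times[0,1]\to\A$, depending on $z$ only through $z_0,\dots,z_{k-1}$, with the following property: if $Y$ has law $(\nu_k^z)^{(2)}$ and $U$ is an independent uniform variable, then $(\Phi_k^z(Y,U),Y)$ has law $\nu_k^z$. Put $u_i^z=u_\circ$ for $i<0$, and
\[
u_i^z=\Phi_k^z(u^z_{i-N},U_i)\qquad\text{if }ih\in I_k .
\]
If $ih\in I_k$, then $(i-N)h\in[t_{k-M},t_{k-M+1})$. By \eqref{dcompat} and induction, $(u_i^z,u_{i-N}^z)$ has law $\nu_k^z$.

Let $u^z(t)=u^z_{\lfloor t/h\rfloor}$, let $b_j^z$ be $b_j$ computed along $x^z$, and put
\[
D_k^z=\sum_{0\le j<k}\int_{I_j}\big[\nu_j^z(b_j^z)-b_j^z(u^z(t),u^z(t-\tau))\big]dt .
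\]
Group the cells $[ih,(i+1)h)$ according to the residue of $i$ modulo $N$. For fixed $z$ and $k$, this writes $D_k^z$ as a sum of $N$ independent centred vectors, each of norm at most $C/N$. By Hoeffding's inequality, $|D_k^z|>\lambda$ has probability at most $C\exp(-N\lambda^2/C)$. There are at most $\exp(CM\log2M)$ pairs $(z,k)$. Hence we can fix the values of the $U_i$ so that
\begin{equation}\label{disc}
\max_{z,k}|D_k^z|\le C\sqrt{M\log(2M)/N}.
\end{equation}
The process $u=u^{\mathbf z}$ then belongs to $\mathcal U_N$. Apply Lemma \ref{stab} under each $\PP\in\mathcal P$, with $\mu_t=\delta_{(u(t),u(t-\tau))}$ and the scheme $(x^{\mathbf z},\nu^{\mathbf z},\mathbf z)$. Together with \eqref{guide} and \eqref{disc}, this gives the first assertion.

\emph{Step 3: the special cases.} Let $M=N$. If $\Sigma$ is a singleton, so is $\mathcal P$. Keep the $U_i$ random, independent of $B$ and known at time $0$. Conditioning on $B$ gives $\|D_k^{\mathbf z}\|_2\le CN^{-1/2}$. By Lemma \ref{stab} on the product space and \eqref{guide}, the average of $J(u^{\mathbf z})$ over the $U_i$ is at most $v_0+C\varepsilon_N$. Some realization does as well as the average.

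If $b$ does not depend on $\xi_2$, choose instead $u_k^z\in\A$ successively so that
\[
D_k^z\cdot\big(\nu_k^z(b_k^z)-b_k^z(u_k^z)\big)\le0 .
\]
This is possible because the left side, as a function of $u_k^z$, has mean zero under $(\nu_k^z)^{(1)}$. The choice uses only $z_0,\dots,z_{k-1}$. Then $|D^z_{k+1}|^2\le|D_k^z|^2+Ch^2$, so $|D_k^z|\le CN^{-1/2}$. We conclude as in Step 2.
\end{proof}

We can now prove the main theorem. It is stated for the original data, before the two reductions.

\begin{theorem}\label{main}
Assume $(A_1)$--$(A_3)$. There is a constant $C$, depending only on $K,T,\tau,n,m$ and $\max_{a\in\Sigma}|a|$, such that the following hold.
\begin{description}
\item[$(i)$] For every $N\ge2$,
\begin{equation}\label{rate}
0\le V_N-V\le C\Big[\Big(\frac{\log N}{N}\Big)^{1/4}+\varrho\Big(\sqrt{\frac{\log N}{N}}\Big)+\kappa\Big].
\end{equation}
\item[$(ii)$] If $\kappa=0$, there is $\widehat{\mathcal Q}\in\mathcal R^w$ such that
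\[
\inf_{u\in\mathcal U}J(u)=\inf_{\mu\in\mathcal R}J(\mu)=\min_{\mathcal Q\in\mathcal R^w}J(\mathcal Q)=J(\widehat{\mathcal Q}).
\]
\item[$(iii)$] If $\Sigma$ is a singleton, or if $b,\gamma,\mathcal L$ do not depend on the delayed control, then $V_N-V\le C[N^{-1/2}+\varrho(1/N)+\kappa]$.
\end{description}
\end{theorem}

\begin{proof}
The reductions change $V_N$ and $V$ by at most $C\kappa$, and they preserve the hypotheses of $(iii)$. Lemmas \ref{value} and \ref{chat} give, for $1\le M\le N$,
\[
V_N-V\le C\big[M^{-1/2}+\varrho(1/M)+\sqrt{M\log(2M)/N}+\kappa\big].
\]
The choice $M=\lceil\sqrt{N/\log N}\,\rceil$ and \eqref{chain} yield $(i)$. The second assertion of Lemma \ref{chat} yields $(iii)$.

Let $\kappa=0$. The three infima coincide by $(i)$ and \eqref{chain}. The reductions now leave all costs unchanged, so $\QQ\mapsto J^{\QQ}$ is continuous by Lemma \ref{lag}. Let $(\mathcal Q_j)$ be a minimizing sequence in $\mathcal R^w$. Since $\overline{\mathcal P}$ is compact and metrizable, along a subsequence the closures of the $\mathcal Q_j$ converge in the Hausdorff metric to a nonempty compact set $\widehat{\mathcal Q}\subset\overline{\mathcal P}$. For every continuous $f$ on $\overline{\mathcal P}$ we then have $\sup_{\mathcal Q_j}f\to\max_{\widehat{\mathcal Q}}f$. The two sides of \eqref{indep} and the cost are all of this form. Hence $\widehat{\mathcal Q}\in\mathcal R^w$ and $J(\widehat{\mathcal Q})=V$.
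\end{proof}

By Example \ref{exgap}, the term $\kappa$ in \eqref{rate} cannot be replaced by $o(\kappa)$. By Example \ref{exts}, the minimum in $(ii)$ need not be attained in $\mathcal R$. We turn to the first term of \eqref{rate}.

\section{A model with the slowest rate}\label{sec:5}

\begin{theorem}\label{sharp}
Suppose that $\Sigma$ has more than one element and that $T\ge8\tau$. There are a constant $c>0$ and a system with $n=7$ and $\A\subset\R$ compact, satisfying $(A_1)$--$(A_3)$ with $\varrho(\delta)=K\sqrt\delta$ and with $\gamma,\sigma$ depending only on time, such that
\[
V_N-V\ge cN^{-1/4}(\log N)^{-8}\qquad\text{for all }N\ge2 .
\]
The same lower bound holds for $J(u)-V$ whenever $u\in\mathcal U$ takes at most $N$ values on $[0,\tau)$ along each path, whatever its switching times.
\end{theorem}

The idea is the following. A control with $N$ values is biased by about $N^{-1/4}$ for some test in a fixed family. The volatility writes the name of this test into the path of $B$. The cost obliges the controller to report that path, and thereby to select the test. Two further checks prevent the controller from mixing different reports.

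By Brownian scaling we take $\tau=1$. Choose a unit vector $e\in\R^m$ such that the range of $e^*ae$ over $a\in\Sigma$ is an interval $[a_0,a_1]$ with $a_0<a_1$. Put $\Lambda_t=(\langle e\cdot B\rangle_t-a_0t)/(a_1-a_0)$, and let $\mm(ds)=\phi_0(s)\,ds$, a probability on $[0,1)$. We take $\eta=0$. Five coordinates of the state are uncontrolled:
\begin{gather*}
d\beta=(1\wedge\phi_1)\,e\cdot dB,\qquad dS=\phi_0\,d\Lambda,\\
dZ_1=\phi_3\,d\Lambda,\qquad dZ_2=\phi_4\,d\Lambda,\qquad dZ_3=\phi_6\,d\Lambda .
\end{gather*}
Each of $S,Z_1,Z_2,Z_3$ stays in $[0,1]$ and moves during one period only. A suitable constant volatility during that period brings it to any prescribed point of $[0,1]$. On $[5/4,7/4]$ we have $\phi_1\ge1$, so $d\beta=e\cdot dB$ there.

In this section the constants depend only on $\Sigma$, and $k\ge k_0$ with $k_0$ sufficiently large. We write
\[
r=2^{-k},\qquad\epsilon_k=rk^{-6},
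\]
and we often omit the index $k$ from the objects constructed below.

\subsection{Tests and codes}

Let $\Xi=\{1,\dots,4^k\}^2$, and fix a Hadamard matrix of order $4^k$. Let $\mathcal G$ be the set of functions $g:\Xi\to\{-1,1\}$ such that each $g(i,\cdot)$ is, up to sign, a row of this matrix. Then $\log|\mathcal G|\le Ck4^k$. Write $\bar g$ for the average of $g$ over $\Xi$.

\begin{lemma}\label{test}
If a probability $\lambda$ on $\Xi$ is carried by at most $16^k/2$ points, then $\lambda(g)-\bar g\ge r$ for some $g\in\mathcal G$.
\end{lemma}

\begin{proof}
Let $v_i=\lambda(i,\cdot)-16^{-k}\in\R^{4^k}$. The entries of all the $v_i$ sum to zero, and the negative ones sum to at most $-1/2$. So $\sum_i\|v_i\|_1\ge1$. By Parseval's identity, some signed row has scalar product at least $\|v_i\|_2\ge2^{-k}\|v_i\|_1$ with $v_i$. Take this row as $g(i,\cdot)$ and sum over $i$.
\end{proof}

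We shall use the Gilbert--Varshamov bound twice. A set with at most $e^{L/8}$ elements can be encoded by words in $\{-1,1\}^L$ that differ pairwise in at least $L/4$ places. Indeed, in a greedy selection each word excludes at most $2^Le^{-L/8}$ words, by Hoeffding's inequality.

\begin{lemma}\label{channel}
There are a constant $c_1>0$, a map $\theta\mapsto g_\theta$ from $C[1,2]$ to $\mathcal G$, and for each $g\in\mathcal G$ a deterministic volatility on $[1,2]$, with the following property. If the volatility associated with $g$ is used, then, with conditional probability at least $3/4$ given $\mathcal F_1$,
\begin{equation}\label{decode}
g_\theta=g\quad\text{for every }\theta\text{ such that }\int|\theta(1+s)-\beta(1+s)|\,\mm(ds)\le c_1r/k .
\end{equation}
\end{lemma}

\begin{proof}
Let $L=k^24^k$. Since $\log|\mathcal G|=o(L)$, we can encode $\mathcal G$ by words $(\mathsf c_j(g))_{j\le L}$ as above. Divide $[5/4,7/4]$ into $L$ equal slots. To transmit $g$, use on the $j$th slot a volatility with $e^*ae=a_1$ if $\mathsf c_j(g)=1$, and with $e^*ae=a_0$ otherwise. Outside the slots use any fixed volatility.

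Let $\psi_j$ equal $\sqrt{12}(2L)^{3/2}$ on the right half of the $j$th slot, the opposite value on its left half, and zero elsewhere. The variables $\int\psi_j\beta\,dt$ are independent of each other and of $\mathcal F_1$. They are centred Gaussian, with variance $a_1$ or $a_0$ respectively. Put $T_j(\theta)=1\wedge|\int\psi_j\theta\,dt|$. Then $E\,T_j(\beta)=\bar T+\delta\,\mathsf c_j(g)$, where $\bar T$ and $\delta>0$ depend only on $a_0,a_1$. Define the score
\[
\mathrm{sc}(g',\theta)=\frac1L\sum_{j=1}^L\mathsf c_j(g')\big(T_j(\theta)-\bar T\big),
\]
and let $g_\theta$ maximize it over $g'\in\mathcal G$.

For $g'\ne g$, the difference $\mathrm{sc}(g,\beta)-\mathrm{sc}(g',\beta)$ is an average of $L$ independent variables, each with range of length at most $2$. Its mean is at least $\delta/2$. By Hoeffding's inequality, all these differences exceed $\delta/4$ outside an event of probability at most $|\mathcal G|e^{-L\delta^2/32}\le1/4$. Moreover, for all $g'$ and $\theta$,
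\[
|\mathrm{sc}(g',\theta)-\mathrm{sc}(g',\beta)|\le\sqrt{96L}\int_{5/4}^{7/4}|\theta-\beta|\,dt\le\frac{10k}{r}\int|\theta(1+s)-\beta(1+s)|\,\mm(ds).
\]
So \eqref{decode} holds with $c_1=\delta/100$.
\end{proof}

Let $H$ be the set of $\theta\in C[1,2]$ with $\theta(1)=0$ and $|\theta(t)-\theta(s)|\le k|t-s|^{1/2}$ for all $s,t$.

\begin{lemma}\label{net}
There are a finite set $\Theta\subset H$ with $\log|\Theta|\le Ck^84^k$ and an $\mathcal F_2$-measurable $\Theta$-valued variable $\widehat\theta$ such that, for all $\PP\in\mathcal P$,
\[
E^{\PP}\Big[\int_1^2|\widehat\theta(t)-\beta(t)|\,dt\ \Big|\ \mathcal F_1\Big]\le Crk^{-3}.
\]
\end{lemma}

\begin{proof}
We use the counting argument of Kolmogorov and Tikhomirov \cite{KT}. Let $\epsilon=rk^{-3}$. For $\theta\in H$, record $\lfloor\theta/\epsilon\rfloor$ on the grid of mesh $(\epsilon/k)^2$. Consecutive values differ by at most one, so there are at most $3^{k^84^k}$ records. Two functions with the same record are uniformly within $3\epsilon$. Let $\Theta$ contain one function for each record, and let $\widehat\theta$ be the first element of $\Theta$ that is nearest to $\beta$ in $L^1(1,2)$. (The process $\beta$ is defined pathwise, by integration by parts.)

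Consider the grid of mesh $16^{-k}$ in $[1,2]$. By the exponential martingale inequality, $|\beta(t)-\beta(s)|\le k|t-s|^{1/2}$ for all grid points $s,t$, outside an event of conditional probability at most $C16^{2k}e^{-k^2/(2a_1)}$. When these inequalities hold, McShane's extension gives $\theta\in H$ that equals $\beta$ on the grid. If $t'$ is the grid point preceding $t$, then $|\theta(t)-\beta(t)|\le k4^{-k}+|\beta(t)-\beta(t')|$. So this case contributes at most $3\epsilon+Ck4^{-k}\le C\epsilon$. The exceptional event contributes at most $C\epsilon$, by the Cauchy--Schwarz inequality and $|\widehat\theta|\le k$.
\end{proof}

Finally, let $q=k^52^k$, and let $\mathsf Q$ be the set of the $q^2$ closed squares of side $1/q$ that tile $[0,1]^2$. Since $\log|\Theta|=o(q^2)$, there are maps $f_Q:\Theta\to\{-1,1\}$, $Q\in\mathsf Q$, such that
\begin{equation}\label{finger}
\theta\ne\theta'\quad\Longrightarrow\quad f_Q(\theta)\ne f_Q(\theta')\ \text{ for at least a quarter of the squares }Q .
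\end{equation}
Let $\ell=3k$. As $2q^2\le2^\ell$, we can label the pairs $(Q,\pm1)$ by distinct words in $\{-1,1\}^\ell$. Let $W(Q,\theta)=(W^j(Q,\theta))_{j\le\ell}$ be the label of $(Q,f_Q(\theta))$.

\subsection{The control problem}

Let $\A_k=\Xi\times\Theta\times\mathsf Q$ and $\A=\prod_{k\ge k_0}\A_k$. This space is homeomorphic to the Cantor set, so we may regard it as a compact subset of $\R$. The point $u_\circ$ is arbitrary. Denote the $k$th components of $\xi_1$ and $\xi_2$ by $(\zeta,\theta,Q)$ and $(\zeta',\theta',Q')$. Let $d_k(z)=\mathrm{dist}(z,\ell^{-1}\mathbb Z)$ on $(0,1)$, and $d_k=0$ elsewhere. Define
\begin{align*}
\mathcal L_k&=(\phi_1+\phi_2)\mathbf 1_{\zeta\ne\zeta'}+(\phi_3+\dots+\phi_7)\mathbf 1_{\theta\ne\theta'}+(\phi_6+\phi_7)\mathbf 1_{Q\ne Q'}\\
&\quad+\phi_2\big(1\wedge k^{-4}|\theta(t-1)-\beta(t-1)|\big)+\phi_5\big(1\wedge\mathrm{dist}((Z_1,Z_2),Q)\big),\\
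b_{k,1}&=\phi_2\big(g_\theta(\zeta)-\bar g_\theta\big),\\
b_{k,2}&=\phi_7\,d_k(Z_3)\,W^{\lceil\ell Z_3\rceil}(Q,\theta),
\end{align*}
with $b_{k,2}=0$ for $Z_3\notin(0,1)$. Here $\beta(t-1)$ is a coordinate of the delayed state. These functions are bounded, Lipschitz in the state and $1/2$-H\"older in time, uniformly in $k$. For $b_{k,2}$, note that $d_k$ vanishes wherever the index $\lceil\ell Z_3\rceil$ jumps.

Choose disjoint open intervals $O_k\subset[0,1]$ of length $k^{-2}$, and put $\chi_k(s)=\mathrm{dist}(s,\R\setminus O_k)$. The last two coordinates of the state and the costs are
\begin{gather*}
dY_i=\sum_k\chi_k(S)\,b_{k,i}\,dt\quad(i=1,2),\qquad\mathcal L=\sum_k\chi_k(S)\,\mathcal L_k,\\
\Psi=\big(1\wedge|Y_1|\big)+\Big(1\wedge\Big|\sum_k\chi_k(S)d_k(Z_3)-|Y_2|\Big|\Big)-\frac14\sum_k\chi_k(S)\,\epsilon_k .
\end{gather*}
The functions $\chi_k$ are $1$-Lipschitz, are positive on disjoint sets, and tend to zero uniformly. So the series converge uniformly, and $(A_1)$--$(A_3)$ hold with $\varrho(\delta)=K\sqrt\delta$ for some $K$.

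The functions $\mathcal L_k$ and $b_{k,i}$ vanish before time $1$, and $S$ is constant afterwards. The truncations in $\Psi$ are never active along a trajectory. Thus the total cost along a trajectory is
\begin{equation}\label{total}
\sum_k\chi_k(S(1))\big(\mathcal C_k-\epsilon_k/4\big),
\end{equation}
where
\begin{equation}\label{module}
\mathcal C_k=\int\mathcal L_k\,dt+\Big|\int b_{k,1}\,dt\Big|+\Big(d_k(Z_3(7))-\Big|\int b_{k,2}\,dt\Big|\Big).
\end{equation}
For a relaxed control the integrands are averaged over $\mu_t$. Each of the three terms in \eqref{module} is nonnegative.

\subsection{The relaxed and strict costs}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Step 1: $V\le0$.} For a sequence $\zeta=(\zeta_k)$ with $\zeta_k\in\Xi_k$, define a strict control $u^\zeta$ through its components in each $\A_k$. The first entry is $\zeta_k$ from time $0$ on. The second is $\widehat\theta_k$ from time $2$ on. The third is the first square containing $(Z_1(5),Z_2(5))$, from time $5$ on. Before these times the entries have fixed values.

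Let $\mu_t$ be the average of $\delta_{(u^\zeta(t),u^\zeta(t-1))}$ over independent uniform $\zeta_k$. Then $\mu\in\mathcal R$. The indicators and the distance in $\mathcal L_k$ contribute nothing, and the last two terms of \eqref{module} vanish. By Lemma \ref{net},
\[
E^{\PP}[\mathcal C_k\mid\mathcal F_1]\le Crk^{-7}\le\epsilon_k/4\qquad\text{for all }k\ge k_0\text{ and }\PP\in\mathcal P .
\]
Since $S(1)$ is $\mathcal F_1$-measurable, \eqref{total} gives $J(\mu)\le0$.

\emph{Step 2: a volatility against a strict control.} Let $u\in\mathcal U$ take at most $N$ values on $[0,1)$ along each path. This includes every $u\in\mathcal U_N$. Let $k\ge k_0$ be the least integer with $16^k\ge2N$, and consider only the $k$th component of $u$. For $s\in[0,1)$, let $\zeta_s$ be its first entry at time $s$, let $\theta_s$ be its second entry at time $2+s$, and let $Q_s$ be its third entry at time $5+s$. Put $W_s=W(Q_s,\theta_s)$. For a function $F$ on $[0,1)$ with finitely many values, define
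\[
\dd(F)=(\mm\otimes\mm)\{(s,s'):F_s\ne F_{s'}\}.
\]
We construct $\PP\in\mathcal P$ period by period.
\begin{itemize}
\item During $[0,1]$, bring $S$ to the midpoint of $O_k$, so that $\chi_k(S(1))=1/(2k^2)$.
\item At time $1$, the law of $s\mapsto\zeta_s$ under $\mm$ is carried by at most $N$ points. By Lemma \ref{test}, choose $g\in\mathcal G$ with $\int g(\zeta_s)\,\mm(ds)-\bar g\ge r$. During $[1,2]$, transmit $g$ as in Lemma \ref{channel}.
\item At time $3$, choose $Q^*$ with $\dd(f_{Q^*}(\theta_\cdot))\ge\dd(\theta_\cdot)/4$. It exists by \eqref{finger} and averaging over $Q$. During $[3,5]$, bring $(Z_1,Z_2)$ to the centre of $Q^*$.
\item At time $6$, choose $j\le\ell$ with $\dd(W^j_\cdot)\ge\dd(W_\cdot)/\ell$. During $[6,7]$, bring $Z_3$ to $(j-\frac12)/\ell$, so that $d_k(Z_3(7))=1/(2\ell)$.
\end{itemize}
In the other periods use any fixed volatility. Each choice has finitely many outcomes and depends only on earlier values of $u$. So $(P_2)$ and $(P_3)$ show that this defines an element of $\mathcal P$. With $\PP$-probability at least $1/2$, both \eqref{decode} and $\sup|\beta|\le k$ hold.

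\emph{Step 3: on this event, $\mathcal C_k\ge\epsilon_k$.} Suppose instead that $\mathcal C_k<\epsilon$, where $\epsilon=\epsilon_k$. The indicator terms of $\mathcal L_k$ show the following for all $s$ outside a set of $\mm$-measure at most $\epsilon$: the first entry at time $2+s$ is $\zeta_s$, and the second and third entries at time $7+s$ are $\theta_s$ and $Q_s$. The last term of \eqref{module} therefore gives
\[
\frac1{2\ell}\Big(1-\Big|\int W_s^j\,\mm(ds)\Big|-2\epsilon\Big)\le\epsilon .
\]
A $\{-1,1\}$-valued function with mean $x$ has $\dd=(1-x^2)/2\le1-|x|$. By the choice of $j$,
\[
\dd(W_\cdot)\le\ell(2\ell+2)\epsilon\le4\ell^2\epsilon .
\]

Let $\alpha_0=\mm\{s:Q_s\ne Q^*\}$. Every square other than $Q^*$ is at distance at least $1/(2q)$ from the centre of $Q^*$. So the distance term of $\mathcal L_k$ gives $\alpha_0\le2q\epsilon=2/k\le1/2$. Since $W_s$ determines $Q_s$, it follows that $\alpha_0\le2\alpha_0(1-\alpha_0)\le\dd(W_\cdot)$. When $Q_s=Q^*$, the word $W_s$ also determines $f_{Q^*}(\theta_s)$. By the choice of $Q^*$,
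\[
\dd(\theta_\cdot)\le4\big(\dd(W_\cdot)+2\alpha_0\big)\le48\ell^2\epsilon=432\,rk^{-4}=:\alpha .
\]
Let $\theta^*\in\Theta$ be a value of $\theta_\cdot$ with the largest $\mm$-measure. Then $\mm\{s:\theta_s\ne\theta^*\}\le\dd(\theta_\cdot)\le\alpha$.

For all $\theta\in\Theta$ we have $|\theta-\beta|\le2k$, so the truncation in the fourth term of $\mathcal L_k$ is not active. That term gives
\[
\int|\theta^*(1+s)-\beta(1+s)|\,\mm(ds)\le k^4\epsilon+2k\alpha\le Crk^{-2}\le c_1r/k .
\]
By \eqref{decode}, $g_{\theta^*}=g$. Consequently
\[
\int b_{k,1}\,dt\ge\int g(\zeta_s)\,\mm(ds)-\bar g-4(\alpha+\epsilon)\ge r/2>\epsilon .
\]
This contradicts $\mathcal C_k<\epsilon$.

\emph{Step 4: conclusion.} Since $\mathcal C_k\ge0$ everywhere, Step 3 and \eqref{total} give
\[
J(u)\ge\frac1{2k^2}\Big(\frac{\epsilon_k}2-\frac{\epsilon_k}4\Big)=\frac{2^{-k}}{8k^8}.
\]
The choice of $k$ gives $16^k\le CN$ and $k\le C\log N$. Together with $V\le0$, this proves the theorem.
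\end{proof}

\end{document}
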